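# Stochastic dominance of order $k$ is Lipschitz stable in the Wasserstein metric of order $k-1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic dominance constraints of order $k\ge 3$ on the whole real line, for random variables with finite moments of order $k-1$ on an atomless space. We prove that the set of outcomes dominating a benchmark and the set of benchmarks dominated by an outcome are both globally Lipschitz continuous in the Wasserstein metric of order $k-1$, with a modulus below $2$. No other finite order has both properties. For $k=3$ the modulus is $1$, and the projection onto the feasible set is a nonexpansive function of the benchmark. For benchmarks with no atom at their essential infimum, we deduce duality and sensitivity results without a Slater condition. Every constrained minimizer of a continuous convex objective on $\mathcal L_{k-1}$ has a shadow utility. A feasible convex model with a compact finite-dimensional decision set has one exactly when its optimal value is calm in the benchmark. For solvable problems with convex Lipschitz objectives, we obtain the Hadamard directional derivative of the optimal value and, under an integrability condition on the quantile function, a limit theorem for sampled benchmarks.

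**Key words.** higher order stochastic dominance, Wasserstein metric, Lipschitz stability, shadow utility, calmness, empirical approximation

**AMS subject classifications.** Primary, 90C31; Secondary, 60E15, 90C15

## 1. Introduction

We are concerned with the optimization model

$$\min\{f(x): x\in D,\ G(x,\xi)\succeq_{(k)}Y\} \tag{1.1}$$

and with its counterpart in which the random outcome itself is the decision,

$$\min\{\rho(X): X\in\mathcal L_{k-1},\ X\succeq_{(k)}Y\}. \tag{1.2}$$

Here $k\ge3$, and the dominance relation $X\succeq_{(k)}Y$ means that

$$\mathbb E(\eta-X)_+^{k-1}\le \mathbb E(\eta-Y)_+^{k-1}\qquad(\forall\eta\in\mathbb R). \tag{1.3}$$

The benchmark $Y$ and the random vector $\xi$ have finite moments of order $k-1$, and $\rho$ is a real functional. The set $D\subset\mathbb R^m$ is nonempty, convex and compact, and $f:\mathbb R^m\to\mathbb R$ is convex. The function $G:\mathbb R^m\times\mathbb R^d\to\mathbb R$ is continuous and concave in $x$. It satisfies $|G(x,z)|\le K(1+\|z\|)$, with $K$ uniform for $x$ in bounded sets.

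Dominance constraints were introduced into optimization by Dentcheva and Ruszczyński [7, 8], who identified their Lagrange multipliers with utility functions. Orders above two are used in portfolio selection [14, 16]. Dentcheva and Römisch [6] developed a perturbation theory for all $k\ge2$. It comprises local Lipschitz estimates, a derivative formula in terms of the multipliers, which they call *shadow utilities*, and a limit theorem. Related estimates appear in [5, 15].

The results of [6] concern a relaxation in which $\eta$ ranges over a compact interval. They assume that (1.3) holds there with a uniform margin for some decision, and the constants depend on the interval and the margin. On the whole line there is never such a margin, because both sides of (1.3) vanish as $\eta\to-\infty$. This leaves open whether the dominance relation itself is stable, and in which metric.

For $k=2$ the answer follows from Strassen's theorem [20]. Dominance is equivalent to the existence of a coupling with $X\ge\mathbb E[Y|X]$, and the coupling transfers a perturbation of either variable to the other without increasing any $\mathcal L_p$ norm. This mechanism underlies the theory of weak transport and of projections in the convex order [1, 11, 12]. Projections for more general orders are studied in [13], and transport relaxations of dominance constraints in [9]. For $k\ge3$ the mechanism is not available. A constant $c$ dominates $Y$ exactly when $c\ge\mathbb EY$, whatever the order $k\geq 2$, so dominance conditionally on $X$ gives back the second order relation.

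We show that perturbations can nevertheless be transferred. Let $X\succeq_{(k)}Y$ on an atomless space, and measure changes in $\mathcal L_p$, where $1\le p<\infty$. Our main result, Theorem 3.3, says the following.

- Every change of $Y$ can be compensated by a change of $X$ that is larger by at most a constant factor if and only if $p\ge k-1$.
- Every change of $X$ can be compensated in this way by a change of $Y$ if and only if $p\le k-1$.

For $p=k-1$, both estimates hold with the modulus $2^{(k-3)/(k-1)}<2$, and nothing is assumed beyond the moments needed to write (1.3). The Wasserstein metric of order $k-1$ enters [6] through Hölder's inequality. It turns out to be singled out by the dominance relation. We know of no earlier estimate of this kind for any $k\ge3$.

For $k=3$ we also prove that projections are nonexpansive in the benchmark. This gives Lipschitz continuous solutions for smooth strongly convex objectives. For the convex order, Lipschitz continuity of projections is due to [12].

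For every $k\ge3$ and every benchmark with no atom at its essential infimum, we then obtain shadow utilities for (1.2) with continuous convex $\rho$. When $\rho$ is also Lipschitz and a solution exists, we derive a sensitivity formula and, under a condition on the quantile function, a limit theorem. Neither truncation nor a margin is used. The optimal value of (1.1) can be discontinuous. For that model and the same benchmarks, we prove that a shadow utility exists if and only if the optimal value is calm in $Y$.

Throughout, $(\Omega,\mathcal F,\mathbb P)$ is atomless and $\|\cdot\|_p$ is the norm of $\mathcal L_p=\mathcal L_p(\Omega,\mathcal F,\mathbb P)$. We abbreviate $\succeq_{(k)}$ to $\succeq$ and put

$$r=k-1\ge2,\qquad q=\frac p{p-1},\qquad C_p=2^{1-2/p}.$$

The order $k$ need not be an integer.

Section 2 contains the inequality for marginal utilities on which the paper rests. Stability is treated in section 3, shadow utilities and sensitivity in section 4, and sampling in section 5.

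## 2. Dominance constraints and marginal utilities

Let $Q_X$ be the quantile function of $X$. The Wasserstein distance of order $p$ is

$$\ell_p(X,Y)=\inf\{\|X'-Y'\|_p: P_{X'}=P_X,\ P_{Y'}=P_Y\}.$$

For real random variables, the infimum is attained at $Q_X(\upsilon)$ and $Q_Y(\upsilon)$, where $\upsilon$ is uniform on $(0,1)$. Every $X$ equals $Q_X(\upsilon)$ for some uniform $\upsilon$; see [10, Appendix A.3].

We first compactify the index set in (1.3). For $\eta\in\mathbb R$ define

$$w(\eta)=(1+\eta_+)^{1-r},\qquad \phi_\eta(t)=\frac{w(\eta)}{r}\big(\eta_+^r-(\eta-t)_+^r\big).$$

Put $w(-\infty)=1$, $\phi_{-\infty}=0$, $w(\infty)=0$ and $\phi_\infty(t)=t$. The functions $\phi_\eta$ are concave and nondecreasing. Their derivatives, given by $\phi_\eta'(t)=w(\eta)(\eta-t)_+^{r-1}$ for finite $\eta$, are jointly continuous on $[-\infty,\infty]\times\mathbb R$ and bounded by $(1+|t|)^{r-1}$. By Vitali's theorem, $(\eta,X)\mapsto\phi_\eta'(X)$ is continuous from $[-\infty,\infty]\times\mathcal L_r$ to $\mathcal L_{r/(r-1)}$.

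For $X,Y\in\mathcal L_r$ and a tolerance $e\ge0$, the *slack*

$$s(\eta;X,Y,e)=\mathbb E\phi_\eta(X)-\mathbb E\phi_\eta(Y)+w(\eta)e^r/r \tag{2.1}$$

is therefore jointly continuous, and so is its derivative with respect to $(X,Y,e)$. For finite $\eta$, the slack equals $w(\eta)(V(\eta)+e^r)/r$, where

$$V(\eta)=\mathbb E(\eta-Y)_+^r-\mathbb E(\eta-X)_+^r. \tag{2.2}$$

We write $X\succeq^eY$ if the slack is nonnegative on $\mathbb R$, and hence on $[-\infty,\infty]$. Thus $\succeq^0$ is the dominance relation, and $X\succeq^eY$ implies $\mathbb EX\ge\mathbb EY$. The set $\{X:X\succeq^eY\}$ is closed and convex.

The zeros of the slack in $(-\infty,\infty]$ form the *contact set*. If $e>0$, this set is compact, and $\mathbb E\phi_\eta'(X)>0$ at each of its points.

For a nonnegative measure $\pi$ on $(-\infty,\infty]$, define the marginal utility $g_\pi=\int\phi_\eta'\,\pi(d\eta)$. If $\pi$ is finite, we also put

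$$u_\pi=\int\phi_\eta\,\pi(d\eta),\qquad M_\pi=\int w\,d\pi .$$

Up to additive constants, measures on a compact interval give the utility functions of [6, 7].

The next proposition says that the marginal utility of binding constraints has nearly the same norm at the outcome as at the benchmark.

**Proposition 2.1.** *Let $e\ge0$ and $X\succeq^eY$. Let $\pi$ be a finite measure on the contact set, and put $g=g_\pi$. If $r\le p<\infty$, then*

$$\|g(Y)\|_q\le C_p\|g(X)\|_q. \tag{2.3}$$

*If $p=r$, then also*

$$\|g(X)\|_q\le C_r\big(\|g(Y)\|_q^q+(M_\pi e^{r-1})^q\big)^{1/q}. \tag{2.4}$$

*Proof.* Put $\alpha=(r-1)(q-1)\in(0,1]$, and note that $q\le2$. A finite contact point $\eta$ is a global minimizer of the differentiable function $V$, and $V(\eta)=-e^r$. We claim that

$$\mathbb E(\eta-Y)_+^{r-1}=\mathbb E(\eta-X)_+^{r-1},\qquad \mathbb E(\eta-Y)_+^{r-1+\alpha}\le\mathbb E(\eta-X)_+^{r-1+\alpha}. \tag{2.5}$$

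The equality is $V'(\eta)=0$. For $\alpha=1$, the inequality is $V(\eta)\le0$. For $\alpha<1$, homogeneity gives a constant $b>0$ such that

$$z_+^{r-1+\alpha}=b\int_0^\infty\big(z_+^r-(z-\tau)_+^r\big)\tau^{\alpha-2}\,d\tau\qquad(z\in\mathbb R).$$

The left side of the inequality minus its right side then equals $b\int_0^\infty(V(\eta)-V(\eta-\tau))\tau^{\alpha-2}d\tau$, which is nonpositive.

Next we compare $g^q$ with a mixture of the functions occurring in (2.5). Let $c=\pi(\{\infty\})$ and $M=M_\pi$. Choose a nonincreasing function $\eta(\cdot)$ on $(0,M)$ that maps Lebesgue measure to $w\pi$. Its values are finite contact points. Put

$$g_\sigma(t)=c+\int_0^\sigma(\eta(\tau)-t)_+^{r-1}d\tau,\qquad a_\sigma=g_\sigma(\eta(\sigma)).$$

Since $g_M=g$, the chain rule yields

$$g(t)^q=c^q+q\int_0^M(\eta(\sigma)-t)_+^{r-1}g_\sigma(t)^{q-1}d\sigma. \tag{2.6}$$

Suppose that $z=\eta(\sigma)-t\ge0$. For $\tau\le\sigma$, the number $\eta(\tau)-t$ is the sum of the nonnegative numbers $\eta(\tau)-\eta(\sigma)$ and $z$. Superadditivity of the power $r-1$ and Minkowski's inequality give

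$$a_\sigma+\sigma z^{r-1}\le g_\sigma(t)\le\big(a_\sigma^{1/(r-1)}+\sigma^{1/(r-1)}z\big)^{r-1}.$$

The power $\alpha$ is subadditive and the power $q-1$ is concave. Hence

$$g_\sigma(t)^{q-1}\le a_\sigma^{q-1}+\sigma^{q-1}z^\alpha\le2^{2-q}g_\sigma(t)^{q-1}.$$

By (2.6), the function

$$h(t)=c^q+q\int_0^M\Big[a_\sigma^{q-1}(\eta(\sigma)-t)_+^{r-1}+\sigma^{q-1}(\eta(\sigma)-t)_+^{r-1+\alpha}\Big]d\sigma$$

therefore satisfies $g^q\le h\le2^{2-q}g^q$.

Tonelli's theorem and (2.5) give $\mathbb Eh(Y)\le\mathbb Eh(X)$. This proves (2.3), because $2^{2-q}=C_p^q$. If $p=r$, then $\alpha=1$ and $\mathbb Eh(X)=\mathbb Eh(Y)+M^qe^r$, which proves (2.4). ∎

Identity (2.6) and the splitting of the kernel are familiar tools for weighted Hardy inequalities; see, e.g., [19]. They are effective here because both resulting terms are controlled by the contact conditions (2.5).

With a positive tolerance, multipliers exist by the usual argument.

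**Lemma 2.2.** *Let $e>0$, and let $X$ minimize a continuous convex function $\Phi:\mathcal L_r\to\mathbb R$ subject to $X\succeq^eY$. Then there is a finite measure $\pi$ on the contact set such that $X$ minimizes $\Phi(\cdot)-\mathbb Eu_\pi(\cdot)$ on $\mathcal L_r$. In particular, $g_\pi(X)\in\partial\Phi(X)$.*

*Proof.* The slack is a continuous concave mapping of $X$ into $\mathcal C([-\infty,\infty])$, and it is strictly positive at $X=Y+1$. The multiplier theorem for convex problems under Slater's condition [3, section 3.1] gives $\pi$. The gradient of $\mathbb Eu_\pi(\cdot)$ at $X$ is $g_\pi(X)$. ∎

The tolerance can be exchanged for a rare large loss in the benchmark.

**Lemma 2.3.** *Let $X\succeq^eY$ and $e'>e$, and let $\Omega_n$ be events of probability $(e'/n)^r$. There are $R_n\to0$ in $\mathcal L_r$ such that*

$$X\succeq Y_n:=Y-n\mathbf 1_{\Omega_n}-R_n$$

*for all large $n$. If $X$ is bounded below, one can take $R_n=0$. Moreover, $\|Y_n-Y\|_p\to0$ for $p<r$, and*

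$$\|Y_n-Z\|_r^r\to\|Y-Z\|_r^r+(e')^r\qquad(\forall Z\in\mathcal L_r).$$

*Proof.* Fix $a\in\mathbb R$. The increment

$$\mathbb E(\eta-Y+n\mathbf 1_{\Omega_n})_+^r-\mathbb E(\eta-Y)_+^r$$

is nondecreasing in $\eta$, and at $\eta=a$ it tends to $(e')^r$. For large $n$, the pair $X$, $Y-n\mathbf 1_{\Omega_n}$ therefore satisfies (1.3) for all $\eta\ge a$.

Subtracting $(Y-X)_+\mathbf 1_{\{X<a\}}$ from the benchmark preserves these inequalities. It also makes the benchmark at most $X$ on $\{X<a\}$, which gives (1.3) for $\eta<a$. We obtain $R_n$ by letting $a=a_n$ tend to $-\infty$ slowly enough. The two limits follow from $\|n\mathbf 1_{\Omega_n}\|_p\to0$ for $p<r$ and from $\|(Y-Z)\mathbf 1_{\Omega_n}\|_r\to0$. ∎

## 3. Stability results

We turn Proposition 2.1 into a Lipschitz estimate by following a path of feasible pairs. This step is in the spirit of the derivative criteria for set-valued mappings [17, Chapter 9], and it uses a standard ordering argument.

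**Lemma 3.1.** *Let $E$ be a Banach space, $\Gamma\subset E\times[0,1]$ a closed set, and $L>0$. Suppose that for every $(z,t)\in\Gamma$ with $t<1$ there is $(z',t')\in\Gamma$ with $t'>t$ and $\|z'-z\|\le L(t'-t)$. Then for every $(z,0)\in\Gamma$ there is $(z',1)\in\Gamma$ with $\|z'-z\|\le L$.*

*Proof.* The inequality $\|z'-z\|\le L(t'-t)$ defines a partial order on $\Gamma$. A chain is the graph of an $L$-Lipschitz function on a subset of $[0,1]$. Its limit at the supremum of that subset is an upper bound in $\Gamma$. By Zorn's lemma, there is a maximal element above $(z,0)$. Its second coordinate must be $1$. ∎

**Proposition 3.2.** *Let $e>0$ and $X\succeq^eY$.*

(a) *If $r\le p<\infty$, $X,Y,H\in\mathcal L_p$ and $L>C_p\|H\|_p$, then there is $X'$ with $X'\succeq^eY+H$ and $\|X'-X\|_p\le L$.*

(b) *If $H\in\mathcal L_r$ and $L>C_r\|H\|_r$, then there are $Y'$ and $e'\ge e$ with $X+H\succeq^{e'}Y'$ and $\|Y'-Y\|_r^r+(e'-e)^r\le L^r$.*

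*Proof.* (a) We apply Lemma 3.1 to the closed set

$$\Gamma=\{(X',t)\in\mathcal L_p\times[0,1]:X'\succeq^eY+tH\}.$$

Take $(X',t)\in\Gamma$ with $t<1$. Put $Y'=Y+tH$, and let $\mathcal T$ be the contact set of this pair. We claim that some $\Delta$ with $\|\Delta\|_p\le L$ satisfies

$$\mathbb E[\phi_\eta'(X')\Delta]-\mathbb E[\phi_\eta'(Y')H]>0\qquad(\forall\eta\in\mathcal T). \tag{3.1}$$

We may assume that $\mathcal T\ne\emptyset$. For every probability measure $\pi$ on $\mathcal T$, inequality (2.3) gives

$$\begin{aligned}\max_{\|\Delta\|_p\le L}\mathbb E[g_\pi(X')\Delta-g_\pi(Y')H]&\ge(L-C_p\|H\|_p)\,\|g_\pi(X')\|_q\\ &\ge(L-C_p\|H\|_p)\min_{\eta\in\mathcal T}\mathbb E\phi_\eta'(X')>0.\end{aligned}$$

The ball and the set of probability measures on $\mathcal T$ are convex and compact in their weak topologies. The expression being maximized is affine and continuous in each of $\Delta$ and $\pi$. The minimax theorem proves the claim.

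The derivative of $\tau\mapsto s(\eta;X'+\tau\Delta,Y'+\tau H,e)$ is jointly continuous. By (3.1), it is positive for small $\tau$ and all $\eta$ in an open neighborhood of $\mathcal T$. On the compact complement of this neighborhood in $[-\infty,\infty]$, the slack at $\tau=0$ is bounded away from zero. Hence $(X'+\tau\Delta,t+\tau)\in\Gamma$ for small $\tau>0$, as required.

(b) Equip $E=\mathcal L_r\times\mathbb R$ with the norm $(\|\Delta\|_r^r+|\delta|^r)^{1/r}$, and let

$$\Gamma=\{((Y',e'),t):e'\ge e,\ X+tH\succeq^{e'}Y'\}.$$

At a point of $\Gamma$, put $X'=X+tH$. The derivative of the slack in the direction $(H,-\Delta,\delta)$ is

$$\mathbb E[\phi_\eta'(X')H]+\mathbb E[\phi_\eta'(Y')\Delta]+w(\eta)(e')^{r-1}\delta .$$

Integrate it against a probability measure $\pi$ on the contact set, and maximize over $\|(\Delta,\delta)\|\le L$, $\delta\ge0$. By (2.4), the result is at least $(L/C_r-\|H\|_r)\|g_\pi(X')\|_{r/(r-1)}$. The proof is now completed as in (a). ∎

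Fix $1\le p<\infty$. For $X,Y\in\mathcal L_{\max\{p,r\}}$, consider the following subsets of that space:

$$A(Y)=\{X':X'\succeq Y\},\qquad B(X)=\{Y':X\succeq Y'\}.$$

They depend only on the distributions of $Y$ and $X$. Let $d_{\mathrm H,p}$ be the Pompeiu–Hausdorff distance generated by $\|\cdot\|_p$. We can now state the main result.

**Theorem 3.3.** *Let $k\ge3$ and $1\le p<\infty$, and let all random variables belong to $\mathcal L_{\max\{p,k-1\}}$.*

(a) *There is a constant $C$ such that*

$$d_{\mathrm H,p}(A(Y),A(\tilde Y))\le C\,\ell_p(Y,\tilde Y)\qquad(\forall Y,\tilde Y) \tag{3.2}$$

*if and only if $p\ge k-1$. In that case one can take $C=2^{1-2/p}$.*

(b) *There is a constant $C$ such that*

$$d_{\mathrm H,p}(B(X),B(\tilde X))\le C\,\ell_p(X,\tilde X)\qquad(\forall X,\tilde X) \tag{3.3}$$

*if and only if $p\le k-1$. One can take $C=2^{1-2/p}$ for $p=k-1$, and $C=1$ for $p<k-1$.*

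*Proof. Estimate (3.2) for $p\ge r$.* We may assume that $\|Y-\tilde Y\|_p=\ell_p(Y,\tilde Y)$. Let $X\in A(Y)$. By Proposition 3.2(a), the sets

$$\{X':X'\succeq^{1/n}\tilde Y,\ \|X'-X\|_p\le C_p\ell_p(Y,\tilde Y)+1/n\}$$

are nonempty. They are nested and weakly compact, so they have a common point. This point lies in $A(\tilde Y)$, within distance $C_p\ell_p(Y,\tilde Y)$ of $X$. Exchanging $Y$ and $\tilde Y$ gives (3.2).

*Estimate (3.3) for $p=r$.* We may assume that $\|X-\tilde X\|_r=\ell_r(X,\tilde X)$. Let $Y\in B(X)$, $e>0$ and $L>C_r\ell_r(X,\tilde X)$. Proposition 3.2(b) provides $Y'$ and $e'$ with

$$\tilde X\succeq^{e'}Y',\qquad\big(\|Y'-Y\|_r^r+(e')^r\big)^{1/r}\le L+e.$$

By Lemma 2.3, the distance from $Y$ to $B(\tilde X)$ is at most $L+e$. Let $e\downarrow0$ and $L\downarrow C_r\ell_r(X,\tilde X)$, and use symmetry.

*The case $p<r$.* Suppose that $\mathbb EX>\mathbb EY$. Then $s(\eta;X,Y,0)>0$ for all large $\eta$, and so $X\succeq^eY$ for some $e$. By Lemma 2.3, the $\|\cdot\|_p$-closure of $B(X)$ in $\mathcal L_r$ is therefore $\{Y:\mathbb EY\le\mathbb EX\}$. The left side of (3.3) thus equals $|\mathbb EX-\mathbb E\tilde X|$, and (3.3) holds with $C=1$.

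Now let $X=\pm1$ with equal probabilities. By the preceding paragraph, there are $Y_n$ with $X\in A(Y_n)$ and $\|Y_n\|_p\to0$. But $A(0)$ consists of the nonnegative random variables, and it has distance $2^{-1/p}$ from $X$. Hence (3.2) fails.

*Failure of (3.3) for $p>r$.* Let $0<\gamma<1$, and put

$$X=-\mathbf 1_{\Omega_0},\qquad\mathbb P(\Omega_0)=\gamma^r,\qquad\tilde X=(1+4\gamma)X.$$

Since $\|(\eta-X)_+\|_r\le\eta_++\gamma$, we have $X\succeq^\gamma-\gamma$. Lemma 2.3 with $e'=\gamma(1+\gamma)$ shows that $Y_n=-\gamma-n\mathbf 1_{\Omega_n}$ belongs to $B(X)$ for large $n$.

Suppose that (3.3) holds with some constant smaller than $C$. Then there are $\Delta_n$ with

$$\tilde X\succeq Y_n-\Delta_n,\qquad\|\Delta_n\|_p^p\le(4C)^p\gamma^{p+r}.$$

Evaluate (1.3) at $\eta=-2\gamma$, and split the expectation over $\Omega_n$ and its complement:

$$\gamma^r(1+2\gamma)^r\le\big(e'+\|\Delta_n\mathbf 1_{\Omega_n}\|_r\big)^r+\mathbb E(\Delta_n-\gamma)_+^r.$$

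The last term is at most $\gamma^{r-p}\|\Delta_n\|_p^p$. Hölder's inequality gives $\|\Delta_n\mathbf 1_{\Omega_n}\|_r\to0$. Consequently,

$$r\gamma\le(1+2\gamma)^r-(1+\gamma)^r\le(4C)^p\gamma^r,$$

which is false for small $\gamma$. ∎

Translations show that no constant below $1$ is possible. Thus the constant for $k=3$, $p=2$ is optimal. We do not claim that $C_p$ is optimal for $p>2$.

From now on we take $p=r$ and $q=r/(r-1)$, and $\operatorname{dist}$ refers to $\|\cdot\|_r$. Since $Y'\in B(Z)$ means $Z\in A(Y')$, Theorem 3.3 gives

$$C_r^{-1}\operatorname{dist}(Y,B(Z))\le\operatorname{dist}(Z,A(Y))\le C_r\operatorname{dist}(Y,B(Z)) \tag{3.4}$$

for all $Y,Z\in\mathcal L_r$. In words, repairing a violated constraint by raising the outcome and repairing it by lowering the benchmark have the same cost up to a factor below $2$. For $k=3$ the costs are equal, as they are for the convex order [1].

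Let $v(\xi,Y)$ and $\vartheta(Y)$ be the optimal values of (1.1) and (1.2). The function $v$ need not be continuous. If every $G(x,\xi)$ is unbounded below, then each of the benchmarks $\max\{Y,-n\}$ makes (1.1) infeasible. We therefore also consider

$$v_\lambda(\xi,Y)=\min_{x\in D}\big\{f(x)+\lambda\operatorname{dist}(G(x,\xi),A(Y))\big\}\qquad(\lambda>0).$$

By compactness, $v_\lambda\uparrow v$ as $\lambda\to\infty$. This model is the split-variable form [8] of (1.1) with a price on the shortfall. Indeed, $X\in A(Y)$ implies $\max\{X,G(x,\xi)\}\in A(Y)$. Hence $v_\lambda$ is the value of (1.2) for the convex, $\lambda$-Lipschitz objective

$$\rho(X)=\min_{x\in D}\big\{f(x)+\lambda\|(X-G(x,\xi))_+\|_r\big\}. \tag{3.5}$$

**Corollary 3.4.** *If $\rho$ is Lipschitz on $\mathcal L_r$ with modulus $L$ and $\vartheta(Y)$ is finite, then*

$$|\vartheta(Y)-\vartheta(\tilde Y)|\le C_rL\,\ell_r(Y,\tilde Y)\qquad(\forall\tilde Y\in\mathcal L_r).$$

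*Moreover, for all $\xi,\tilde\xi,Y,\tilde Y$ with finite moments of order $r$,*

$$|v_\lambda(\xi,Y)-v_\lambda(\tilde\xi,\tilde Y)|\le\lambda\sup_{x\in D}\ell_r(G(x,\xi),G(x,\tilde\xi))+\lambda C_r\,\ell_r(Y,\tilde Y).$$

*Proof.* The first estimate follows from (3.2). Writing $Z=Q_Z(\upsilon)$, we see that

$$\operatorname{dist}(Z,A(Y))=\inf\{\ell_r(Z,X):X\in A(Y)\}.$$

With respect to $\ell_r$, this quantity is $1$-Lipschitz in $Z$ and, by (3.2), $C_r$-Lipschitz in $Y$. ∎

A Lipschitz estimate for convex sets in a Hilbert space generally gives only Hölder continuity, with exponent $1/2$, of the projections onto them. Third order dominance behaves better.

**Theorem 3.5.** *Let $k=3$, and let $\Pi_Y$ be the metric projection of $\mathcal L_2$ onto $A(Y)$. Then*

$$\|\Pi_YZ-\Pi_{\tilde Y}Z\|_2\le\ell_2(Y,\tilde Y)\qquad(\forall Y,\tilde Y,Z\in\mathcal L_2). \tag{3.6}$$

*Suppose that $\rho$ is strongly convex with modulus $\alpha>0$ and has a $\beta$-Lipschitz gradient. Then the solutions $X,\tilde X$ of (1.2) for the benchmarks $Y,\tilde Y$ satisfy*

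$$\|X-\tilde X\|_2\le\frac{\alpha+\beta}{2\alpha}\,\ell_2(Y,\tilde Y).$$

The proof is given in the appendix.

## 4. Shadow utilities and optimal value sensitivity

Put $y_0=\operatorname{ess\,inf}Y\in[-\infty,\infty)$. In this section we assume that

$$\mathbb P(Y=y_0)=0. \tag{4.1}$$

This holds whenever $Y$ is atomless or unbounded below. It implies that every $X\in A(Y)$ exceeds $y_0$ almost surely. Indeed, if $y_0$ is finite, then (1.3) at $\eta=y_0+\delta$ gives $\mathbb P(X\le y_0)\le\mathbb P(Y<y_0+\delta)$ for every $\delta>0$.

For $\bar X\in A(Y)$, let $\mathcal G$ be the set of functions $g=g_\pi$ on $(y_0,\infty)$ with the following properties:

- $\pi$ is a measure on $(y_0,\infty]$ that is finite on $[a,\infty]$ for each $a>y_0$;
- $\pi$ is concentrated on the contact set of $\bar X$ and $Y$, with $e=0$;
- $g(\bar X)\in\mathcal L_q$.

By monotone convergence, (2.3) holds for these functions, so $g(Y)\in\mathcal L_q$. A primitive $u$ of $g$ is concave and nondecreasing, and Fubini's theorem gives the complementarity relation $\mathbb E[u(\bar X)-u(Y)]=0$.

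At a contact point $\eta$, each $X\in A(Y)$ satisfies

$$\mathbb E[\phi_\eta'(\bar X)(X-\bar X)]\ge\mathbb E\phi_\eta(X)-\mathbb E\phi_\eta(Y)\ge0.$$

Integration with respect to $\pi$ gives

$$\mathbb E[g(\bar X)(X-\bar X)]\ge0\qquad(g\in\mathcal G,\ X\in A(Y)). \tag{4.2}$$

For convex $\rho$, define

$$\mathcal G^*=\{g\in\mathcal G:g(\bar X)\in\partial\rho(\bar X)\}.$$

Following [6], we call the primitives of its elements *shadow utilities*.

We construct them from auxiliary problems. Let $\rho$ be convex and Lipschitz, let $\bar X$ solve (1.2), and put

$$\Phi(X)=\rho(X)+\|X-\bar X\|_r^2,\qquad W(Y',e)=\min\{\Phi(X):X\succeq^eY'\}.$$

The minimum is attained because $\Phi$ is convex, continuous and coercive.

**Lemma 4.1.** *In this setting, assume (4.1). Let $Y_n\to Y$ in $\mathcal L_r$ and $0<e_n\to0$. Let $X_n$ attain $W(Y_n,e_n)$, and let $g_n=g_{\pi_n}$ be given by Lemma 2.2. Then a subsequence of $g_n(Y_n)$ converges weakly in $\mathcal L_q$ to $g(Y)$ for some $g\in\mathcal G^*$.*

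*Proof.* By (3.2), $\limsup\Phi(X_n)\le\rho(\bar X)$. Thus $(X_n)$ is bounded. Its weak cluster points dominate $Y$, because the left side of (1.3) is weakly lower semicontinuous. Hence $\liminf\rho(X_n)\ge\rho(\bar X)$, and so $X_n\to\bar X$ in norm.

The subgradients $g_n(X_n)\in\partial\Phi(X_n)$ are therefore bounded in $\mathcal L_q$. Their weak cluster points belong to $\partial\Phi(\bar X)=\partial\rho(\bar X)$.

By (2.3), the sequence $g_n(Y_n)$ is bounded in $\mathcal L_q$ as well. Since $g_n$ is nonincreasing,

$$g_n(t)^q\,\mathbb P(Y_n<t)\le\|g_n(Y_n)\|_q^q.$$

Thus $g_n(t)$ is bounded for each $t>y_0$. For $a>t$, the function $\eta\mapsto\phi_\eta'(t)$ is bounded away from zero on $[a,\infty]$, so $\pi_n([a,\infty])$ is bounded. Along a subsequence, $\pi_n$ converges vaguely on $(y_0,\infty]$ to a measure $\pi$. The slacks converge uniformly, so $\pi$ is concentrated on the contact set of $\bar X$ and $Y$.

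For $t>y_0$, the continuous function $\eta\mapsto\phi'_\eta(t)$ has compact support in $(y_0,\infty]$. Hence $g_n\to g:=g_\pi$ on $(y_0,\infty)$. The convergence is locally uniform, because the functions are monotone and $g$ is continuous. Since $\bar X,Y>y_0$ almost surely, we get $g_n(X_n)\to g(\bar X)$ and $g_n(Y_n)\to g(Y)$ in probability. Both sequences are bounded in $\mathcal L_q$, so they also converge weakly. Thus $g\in\mathcal G^*$. ∎

**Theorem 4.2.** *Assume (4.1), and let $\rho:\mathcal L_r\to\mathbb R$ be convex and continuous. A point $\bar X\in A(Y)$ solves (1.2) if and only if $\mathcal G^*\neq\emptyset$.*

*If, in addition, $\rho$ is Lipschitz and $\bar X$ is a solution, then $\vartheta$ is Hadamard directionally differentiable at $Y$ in $\mathcal L_r$, and*

$$\vartheta'(Y;H)=\max_{g\in\mathcal G^*}\mathbb E[g(Y)H]\qquad(H\in\mathcal L_r). \tag{4.3}$$

*Proof.* Sufficiency follows from (4.2). If $\bar X$ is optimal, the subdifferential sum rule gives $\theta\in\partial\rho(\bar X)$ such that $\bar X$ minimizes $\mathbb E[\theta X]$ on $A(Y)$. Apply Lemma 4.1 to this linear objective, with $Y_n=Y$. It yields $g\in\mathcal G$ with $g(\bar X)=\theta$, which proves necessity.

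We turn to the lower estimate in (4.3). Let $g=g_\pi\in\mathcal G^*$ and $a>y_0$. Write $\pi=\pi_1+\pi_2$, where $\pi_1$ is the restriction of $\pi$ to $[a,\infty]$. For $\tau>0$ and $X\in A(Y+\tau H)$, concavity and complementarity give

$$\mathbb E[g_{\pi_1}(\bar X)(X-\bar X)]\ge\mathbb Eu_{\pi_1}(Y+\tau H)-\mathbb Eu_{\pi_1}(Y).$$

By (3.2), we have $\operatorname{dist}(X,A(Y))\le C_r\tau\|H\|_r$. Hence (4.2) gives

$$\mathbb E[g_{\pi_2}(\bar X)(X-\bar X)]\ge-C_r\tau\|H\|_r\|g_{\pi_2}(\bar X)\|_q.$$

The sum of the two left sides is at most $\rho(X)-\rho(\bar X)$. Take the infimum over $X$, divide by $\tau$, and let $\tau\downarrow0$. Then let $a\downarrow y_0$. By dominated convergence, $g_{\pi_2}(\bar X)$ and $g_{\pi_2}(Y)$ tend to zero in $\mathcal L_q$. We obtain

$$\liminf_{\tau\downarrow0}\frac{\vartheta(Y+\tau H)-\vartheta(Y)}\tau\ge\mathbb E[g(Y)H].$$

For the upper estimate, choose $\tau_n\downarrow0$ along which the difference quotients tend to their limit superior. By weak compactness, $W(Y',e)\uparrow W(Y',0)\ge\vartheta(Y')$ as $e\downarrow0$. We can therefore choose $0<e_n\to0$ such that the functions $\psi_n(\tau)=W(Y+\tau H,e_n)$ satisfy

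$$\psi_n(\tau_n)\ge\vartheta(Y+\tau_nH)-\tau_n^2,\qquad\psi_n(0)\le\vartheta(Y).$$

The minimizers are bounded for $0\le\tau\le\tau_n$, and $\Phi$ is Lipschitz on bounded sets. By Proposition 3.2(a), $\psi_n$ is Lipschitz on $[0,\tau_n]$. Thus it is differentiable at some $\sigma_n\in(0,\tau_n)$ with

$$\psi_n'(\sigma_n)\ge\frac{\psi_n(\tau_n)-\psi_n(0)}{\tau_n}.$$

Let $\pi_n$ be a multiplier from Lemma 2.2 for $Y_n=Y+\sigma_nH$ and $e_n$. That lemma implies that $\psi_n(\tau)-\mathbb Eu_{\pi_n}(Y+\tau H)$ is minimal at $\tau=\sigma_n$. Consequently,

$$\psi_n'(\sigma_n)=\mathbb E[g_{\pi_n}(Y_n)H].$$

By Lemma 4.1, a subsequence of these numbers converges to $\mathbb E[g(Y)H]$ with $g\in\mathcal G^*$. This proves (4.3), including attainment of the maximum. Since $\vartheta$ is Lipschitz by Corollary 3.4, the directional derivative is a Hadamard derivative. ∎

Assumption (4.1) cannot be omitted. If $Y=0$ and $\theta\in\mathcal L_q$ is nonnegative and not constant, then $\bar X=0$ minimizes $\mathbb E[\theta X]$ on $A(Y)$, but $\theta$ is not a function of $\bar X$.

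For model (1.1), we can now replace the uniform dominance condition of [6, 7] by a condition that is necessary as well as sufficient. The link between calmness and exact penalties is classical for additive perturbations of constraints [4]. Theorem 3.3 allows us to use perturbations of the benchmark instead.

**Theorem 4.3.** *Assume (4.1), let $\bar x$ solve (1.1), and put $\bar X=G(\bar x,\xi)$. The following statements are equivalent.*

(i) *The optimal value is calm in the benchmark. That is, there are $L,\delta>0$ such that*

$$v(\xi,\tilde Y)\ge v(\xi,Y)-L\,\ell_r(Y,\tilde Y)\quad\text{whenever }\ell_r(Y,\tilde Y)<\delta.$$

(ii) *$v_\lambda(\xi,Y)=v(\xi,Y)$ for some finite $\lambda$.*

(iii) *There is a finite measure $\pi$ on $(-\infty,\infty]$ such that $\mathbb Eu_\pi(\bar X)=\mathbb Eu_\pi(Y)$ and $\bar x$ minimizes $f(x)-\mathbb Eu_\pi(G(x,\xi))$ on $D$.*

*In (iii), one can choose $\pi$ supported on at most $m$ points.*

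*Proof.* (i)⇒(ii). Since $f$ is bounded on $D$, the inequality in (i) holds for all $\tilde Y$ after $L$ is enlarged. For $x\in D$ and $\tilde Y\in B(G(x,\xi))$, we then have

$$f(x)\ge v(\xi,\tilde Y)\ge v(\xi,Y)-L\|Y-\tilde Y\|_r.$$

By (3.4), statement (ii) holds with $\lambda=C_rL$.

(ii)⇒(i). Use $v(\xi,\tilde Y)\ge v_\lambda(\xi,\tilde Y)$ and Corollary 3.4.

(iii)⇒(ii). Put $\theta=g_\pi(\bar X)$, and let $x\in D$ and $0<\tau<1$. Compare $\bar x$ with $\bar x+\tau(x-\bar x)$. Since $f$ is convex, $G$ is concave in $x$ and $u_\pi$ is nondecreasing,

$$\tau(f(x)-f(\bar x))\ge\mathbb Eu_\pi\big(\bar X+\tau(G(x,\xi)-\bar X)\big)-\mathbb Eu_\pi(\bar X).$$

Dividing by $\tau$ and letting $\tau\downarrow0$, we get

$$f(x)-f(\bar x)\ge\mathbb E[\theta(G(x,\xi)-\bar X)]\qquad(\forall x\in D). \tag{4.4}$$

Moreover, $\mathbb E[\theta(X-\bar X)]\ge\mathbb Eu_\pi(X)-\mathbb Eu_\pi(Y)\ge0$ for $X\in A(Y)$. The right side of (4.4) is therefore at least $-\|\theta\|_q\operatorname{dist}(G(x,\xi),A(Y))$. Thus (ii) holds for $\lambda\ge\|\theta\|_q$.

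(ii)⇒(iii). For the objective (3.5), we have $\rho(\bar X)\le f(\bar x)=v_\lambda(\xi,Y)$. Hence $\bar X$ solves (1.2), and $\rho(\bar X)=f(\bar x)$. Theorem 4.2 gives $\theta=g_\pi(\bar X)\in\partial\rho(\bar X)$ with $g_\pi\in\mathcal G$, where $\pi$ may be infinite. Since $f(x)\ge\rho(G(x,\xi))$, inequality (4.4) holds.

Subdifferentiation and expectation commute for finite convex expectation functions [18, Theorem 7.47]. Hence there is a measurable supergradient $\zeta$ of $G(\cdot,\xi)$ at $\bar x$ such that

$$f(x)-f(\bar x)\ge\langle\mathbb E[\theta\zeta],x-\bar x\rangle\qquad(\forall x\in D).$$

The growth condition gives $\|\zeta\|\in\mathcal L_r$, so that

$$\mathbb E[\theta\zeta]=\int\mathbb E[\phi_\eta'(\bar X)\zeta]\,\pi(d\eta).$$

The integral of an $\mathbb R^m$-valued function lies in the convex cone generated by its values. By Carathéodory's theorem, $\mathbb E[\theta\zeta]=\mathbb E[g_{\hat\pi}(\bar X)\zeta]$ for a finite measure $\hat\pi$ on at most $m$ contact points. Concavity gives

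$$\mathbb Eu_{\hat\pi}(G(x,\xi))-\mathbb Eu_{\hat\pi}(\bar X)\le\langle\mathbb E[g_{\hat\pi}(\bar X)\zeta],x-\bar x\rangle\le f(x)-f(\bar x)$$

for all $x\in D$. Hence $\hat\pi$ satisfies (iii). ∎

## 5. Empirical approximations of models with higher order dominance constraints

Let $Y^{(n)}$ and $\xi^{(n)}$ have the empirical distributions of $n$ independent observations of $Y$ and $\xi$. These distributions converge almost surely in $\ell_r$. By Corollary 3.4, $\vartheta(Y^{(n)})\to\vartheta(Y)$ almost surely whenever $\rho$ is Lipschitz and $\vartheta(Y)$ is finite. Likewise, $v_\lambda(\xi^{(n)},Y^{(n)})\to v_\lambda(\xi,Y)$ almost surely if $G(x,\cdot)$ is Lipschitz uniformly in $x\in D$.

We now derive a limit theorem for the case in which only the benchmark is sampled. For a locally absolutely continuous function $Q$ on $(0,1)$, put

$$J(Q)=\Big(\int_0^1(t(1-t))^{r/2}|Q'(t)|^r\,dt\Big)^{1/r}.$$

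For example, $J(Q_Y)$ is finite if $Y$ is supported on a compact interval and has a density bounded away from zero there. We use the following bound from [2, Theorem 5.3]: if $Q_Y$ is locally absolutely continuous, then

$$\big(\mathbb E\,\ell_r(Y^{(n)},Y)^r\big)^{1/r}\le5r\,J(Q_Y)\,n^{-1/2}. \tag{5.1}$$

**Theorem 5.1.** *Let $\rho$ be convex and Lipschitz with modulus $L$, and let (1.2) have a solution. Assume (4.1), and assume that $Q=Q_Y$ is locally absolutely continuous with $J(Q)<\infty$. Then*

$$\mathbb E|\vartheta(Y^{(n)})-\vartheta(Y)|\le5rC_rL\,J(Q)\,n^{-1/2},$$

*and*

$$\sqrt n\big(\vartheta(Y^{(n)})-\vartheta(Y)\big)\xrightarrow{d}\max_{g\in\mathcal G^*}\int_0^1g(Q(t))\,Q'(t)\,\mathbb B(t)\,dt,$$

*where $\mathbb B$ is a Brownian bridge. If the shadow utility $u$ is unique up to an additive constant, the limit is normal with mean zero and variance $\operatorname{Var}u(Y)$.*

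*Proof.* The first assertion follows from (5.1) and Corollary 3.4.

The empirical quantile function has the same distribution as $Q\circ\Upsilon_n$, where $\Upsilon_n$ is the empirical quantile function of a uniform sample. We show that

$$\sqrt n\,(Q\circ\Upsilon_n-Q)\xrightarrow{d}Q'\mathbb B\quad\text{in }\mathcal L_r(0,1). \tag{5.2}$$

Given $\varepsilon>0$, write $Q=Q_1+Q_2$, where $Q_1'$ is continuous with compact support and $J(Q_2)<\varepsilon$. For $Q_1$, relation (5.2) follows from the weak convergence of the uniform quantile process and the mean value theorem.

The increments of $Q_2$ are bounded in absolute value by those of a primitive of $|Q_2'|$, and this primitive is a quantile function. By (5.1), the contribution of $Q_2$ to the left side of (5.2) has expected norm at most $5r\varepsilon$ for all $n$. Its contribution to the right side is also $O(\varepsilon)$, because $\mathbb E\|Q_2'\mathbb B\|_r^r$ is a constant multiple of $J(Q_2)^r$. Letting $\varepsilon\downarrow0$ proves (5.2).

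Both $\vartheta$ and $\mathcal G^*$ depend on $Y$ only through its distribution, so we may take $Y=Q(\upsilon)$ with $\upsilon$ uniform. By Theorem 4.2, the mapping $h\mapsto\vartheta(h(\upsilon))$ on $\mathcal L_r(0,1)$ is Hadamard directionally differentiable at $Q$. The functional delta method [18, Theorem 7.59], with (4.3) and (5.2), gives the stated limit.

If $u$ is unique, the limit is $\int\mathbb B\,d(u\circ Q)$. This variable is centered normal, and its variance is $\operatorname{Var}u(Y)$ by Hoeffding's covariance identity. ∎

Theorem 5.1 applies to the objective (3.5). If the equivalent conditions of Theorem 4.3 hold and $\lambda$ is large enough, the centering constant $\vartheta(Y)$ is the optimal value of the unrelaxed model (1.1).

## Appendix

*Proof of Theorem 3.5.* Denote the two benchmarks by $Y_1$ and $Y_2$. We may assume that $\|Y_1-Y_2\|_2=\ell_2(Y_1,Y_2)$. Fix $e>0$, and let $X_i$ be the projection of $Z$ onto $\{X:X\succeq^eY_i\}$. As $e\downarrow0$, these closed convex sets decrease to $A(Y_i)$, so $X_i\to\Pi_{Y_i}Z$. It therefore suffices to show that $\|X_1-X_2\|_2\le\|Y_1-Y_2\|_2$.

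Let $V_i\ge-e^2$ be the function (2.2) of the pair $X_i,Y_i$. By Lemma 2.2,

$$X_i-Z=g_i(X_i),\qquad g_i(t)=c_i+\int(\eta-t)_+\,\mu_i(d\eta).$$

Here $c_i\ge0$ and $c_i(\mathbb EX_i-\mathbb EY_i)=0$. The measure $\mu_i$ has finite mass $M_i$, is concentrated on $\{V_i=-e^2\}$, and integrates $\eta_+$.

The function $S_i(t)=t-g_i(t)$ is a concave bijection of $\mathbb R$ with slopes in $[1,1+M_i]$. Its inverse $T_i$ is convex. As $t\to\infty$, we have $S_i(t)-t\to-c_i$ and $T_i(t)-t\to c_i$. The increasing functions

$$R_1=T_2\circ S_1,\qquad R_2=T_1\circ S_2$$

are inverse to each other, and $X_2=R_1(X_1)$. By Young's inequality, there are primitives $\psi_i$ of $t-R_i(t)$ such that

$$\psi_1(t_1)+\psi_2(t_2)\le\tfrac12(t_1-t_2)^2,\quad\text{with equality if }t_2=R_1(t_1). \tag{A.1}$$

The right derivative $R_1'=(T_2'\circ S_1)S_1'$ is a product of bounded monotone functions. Hence $\nu=dR_1'$ is a finite signed measure, and

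$$|\nu|((t,\infty))\le(1+M_1)\big(1-T_2'(S_1(t))\big)+S_1'(t)-1.$$

The right side is integrable at $+\infty$, because $S_1'\geq1$ and both $S_1(t)-t$ and $T_2(t)-t$ converge. Thus $|\nu|$ integrates $\eta_+$, and

$$R_1(t)-t=c_2-c_1+\int(\eta-t)_+\,\nu(d\eta).$$

By Fubini's theorem,

$$\mathbb E\psi_1(Y_1)-\mathbb E\psi_1(X_1)=(c_2-c_1)(\mathbb EX_1-\mathbb EY_1)+\tfrac12\int V_1\,d\nu.$$

The first term on the right equals $c_2(\mathbb EX_1-\mathbb EY_1)$ and is nonnegative. On each component of the open set $\{V_1>-e^2\}$, the function $S_1$ is affine. There $R_1$ is convex and $\nu\ge0$. It follows that $\int(V_1+e^2)\,d\nu\ge0$.

Finally, $\nu(\mathbb R)=1-\kappa$, where $\kappa=R_1'(-\infty)=(1+M_1)/(1+M_2)$. Using also the same argument with the indices exchanged, we obtain

$$\mathbb E\psi_1(Y_1)-\mathbb E\psi_1(X_1)\ge\frac{e^2}2(\kappa-1),\qquad\mathbb E\psi_2(Y_2)-\mathbb E\psi_2(X_2)\ge\frac{e^2}2(\kappa^{-1}-1).$$

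Since $\kappa+\kappa^{-1}\ge2$, relation (A.1) yields

$$\tfrac12\|Y_1-Y_2\|_2^2\ge\mathbb E\psi_1(Y_1)+\mathbb E\psi_2(Y_2)\ge\mathbb E\psi_1(X_1)+\mathbb E\psi_2(X_2)=\tfrac12\|X_1-X_2\|_2^2.$$

This proves (3.6).

For the second assertion, put $N(X)=X-\frac2{\alpha+\beta}\nabla\rho(X)$. This gradient step is a contraction with factor $(\beta-\alpha)/(\beta+\alpha)$. The solutions satisfy $X=\Pi_YN(X)$ and $\tilde X=\Pi_{\tilde Y}N(\tilde X)$. Since projections are nonexpansive, (3.6) gives

$$\|X-\tilde X\|_2\le\frac{\beta-\alpha}{\beta+\alpha}\|X-\tilde X\|_2+\ell_2(Y,\tilde Y).$$

Rearranging completes the proof. ∎
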